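# A Note on the Price of Linearity in Sup-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost by using an affine rule to estimate $\nu$ linear functionals of a signal in a convex set, from indirect Gaussian observations, when the loss is the largest of the $\nu$ errors. The known general guarantee is a factor $O(\sqrt{\ln\nu})$ over the minimax risk. We show that the worst-case factor is of exact order $\ln\ln\nu$ for centrally symmetric sets, and of exact order $\sqrt{\ln\nu/\ln\ln\nu}$ for arbitrary convex sets. The first result also holds for learning a distribution from independent samples under an integral probability metric.

## I. Introduction

Estimating many linear functionals of an unknown object, with an error that is small for all of them at once, is a basic task in statistical learning. It includes regression in the uniform norm, the uniform evaluation of a family of policies from noisy rewards, and the learning of a distribution against a class of test functions. The simplest procedures estimate each functional by an affine function of the data, and one would like to know how far they can be from the best of all procedures.

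For a single functional, affine estimators are minimax within an absolute constant on every convex set [1]–[3]. For $\nu$ functionals, as Juditsky and Nemirovski point out [4, Section 1], these results give an affine estimator that is minimax within $O(\sqrt{\ln\nu})$. No growing factor is needed for certain special problems, such as Hölder balls in the uniform norm [5]. Other near-optimality results restrict the geometry of both the set and the loss [4], [6]. To our knowledge, it has remained open whether the factor $\sqrt{\ln\nu}$ can be reduced in general, or even replaced by a constant.

In this paper, we settle this question. The largest possible ratio between the affine and the unrestricted minimax risks is

$$
\Theta(\ln\ln\nu)\ \text{ for symmetric convex sets},\qquad
\Theta\Big(\sqrt{\ln\nu/\ln\ln\nu}\Big)\ \text{ for general convex sets}.
$$

Symmetry thus allows an exponential improvement of the known factor, with no further assumption on the set, the sensing matrix or the functionals. A constant is nevertheless impossible, even for a directly observed product of Euclidean balls. The proof writes the affine risk as the size of a conditional expectation of the noise. In the symmetric case, we use this random vector as a prior and repeatedly replace it by its posterior mean. Each round costs at most four times the minimax risk and divides the energy by at least four, and the initial energy is only $O(\ln\nu)$.

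Section II states the problem. Section III proves the upper bounds, including their extension to independent samples. Section IV gives matching examples, and Section V concludes.

*Notation:* $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. $E$ and $P$ denote expectation and probability. $\mathrm{KL}$ is the Kullback–Leibler divergence, $P_Z$ is the law of $Z$, and $[k]=\{1,\dots,k\}$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Problem Formulation and Affine Estimators

Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact and convex, and let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{\nu\times d}$ be known. We observe

$$
y=Ax+\xi,\qquad x\in\mathcal X,\qquad \xi\sim\mathcal N(0,I_m),
$$

and wish to estimate $Bx$. Any other known nonsingular noise covariance can be removed by whitening. The minimax risk is

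$$
R:=\inf_{\hat\theta}\ \sup_{x\in\mathcal X}E\|\hat\theta(y)-Bx\|_\infty .
$$

Since the loss is convex, randomized estimators do not lower $R$. Restricting the infimum to $\hat\theta(y)=Hy+c$ defines the affine minimax risk $R_{\rm aff}$. We call $\mathcal X$ *symmetric* if it is centrally symmetric, and in that case we place its center at the origin.

Let $b_i^T$ and $h_i^T$ be the rows of $B$ and $H$, and put

$$
\mathcal D:=\tfrac12(\mathcal X-\mathcal X),\qquad
\beta_i(h):=\max_{x\in\mathcal D}\,(b_i-A^Th)^Tx .
$$

Note that $\mathcal D=\mathcal X$ if $\mathcal X$ is symmetric. The values of $(b_i-A^Th_i)^Tx$ on $\mathcal X$ form an interval of length $2\beta_i(h_i)$. Taking $c_i$ to be its midpoint gives

$$
R_{\rm aff}\le\Phi:=\inf_H\,E\max_{i\in[\nu]}\big\{|h_i^T\xi|+\beta_i(h_i)\big\}. \tag{1}
$$

Conversely, suppose that $Hy+c$ has maximum risk $r$. By Jensen's inequality, its bias is at most $r$ throughout $\mathcal X$. Subtracting the biases at two points, and separately using the symmetry of $\xi$, we get

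$$
\max_{x\in\mathcal D}\|(B-HA)x\|_\infty\le r,\qquad E\|H\xi\|_\infty\le r. \tag{2}
$$

## III. Analysis of Affine Estimators

We first collect three facts, and then treat symmetric sets, general sets and independent samples in turn.

The first fact is a dual description of $R_{\rm aff}$. There exist a vector $g\sim\mathcal N(0,I_m)$, a random variable $J$ with at most $2\nu$ values, and a function $W$ of $J$, such that

$$
W\in\mathcal D,\qquad AW=E[g\mid J],\qquad \Phi\le E\|BW\|_\infty. \tag{3}
$$

This is proved in Appendix A. The description is tight up to a factor of two. Indeed, for any $W$ with the first two properties in (3), Jensen's inequality and (2) give $E\|BW\|_\infty\le r+E\|HAW\|_\infty\le r+E\|Hg\|_\infty\le2r$. Hence

$$
E\|BW\|_\infty\le2R_{\rm aff}. \tag{4}
$$

The second fact is a standard information inequality. If $Y$ is jointly distributed with $g$, then for every probability measure $\mu$ on the range of $Y$,

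$$
E\big\|E[g\mid Y]\big\|_2^2\le2\,\mathrm{KL}(P_{g,Y}\,\|\,P_g\otimes\mu). \tag{5}
$$

To see this, recall the Donsker–Varadhan inequality: $E_P\varphi\le\mathrm{KL}(P\|P')$ whenever $E_{P'}e^\varphi\le1$. It suffices to apply it to $\varphi=u(Y)^Tg-\|u(Y)\|_2^2/2$, where $u(Y)=E[g\mid Y]$. Taking $Y=J$ and $\mu$ uniform in (5), we find that the vector in (3) satisfies

$$
E\|AW\|_2^2\le\lambda:=2\ln(2\nu). \tag{6}
$$

The third fact is the classical two-point bound

$$
\|Bx\|_\infty\le3.2\,R\,\max\{1,\|Ax\|_2\},\qquad x\in\mathcal D. \tag{7}
$$

For $x\in\mathcal D$, choose $c(x)$ with $c(x)\pm x\in\mathcal X$, and let $t=1/\max\{1,\|Ax\|_2\}$. Let $p_\pm$ be the densities of $y$ at the points $c(x)\pm tx\in\mathcal X$. By the triangle inequality, the average risk of any estimator at these points is at least $t\|Bx\|_\infty\int\min(p_+,p_-)$. The integral is at least $2P(\mathcal N(0,1)>1)>1/3.2$, which gives (7).

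### A. Symmetric sets

Suppose that $\mathcal X=\mathcal D$. Start from $Y_0:=J$ and $W_0:=W$ as in (3), and define

$$
Y_{k+1}:=\tfrac12AW_k+\xi_{k+1},\qquad W_{k+1}:=E[W_k\mid Y_{k+1}], \tag{8}
$$

where each $\xi_{k+1}$ is standard Gaussian and independent of everything before it. By convexity, $W_k\in\mathcal X$. Since $Y_{k+1}$ and $g$ are independent given $Y_k$, induction shows that

$$
AW_k=E[g\mid Y_k]\quad\text{for all }k.
$$

Each round of (8) moves $BW_k$ only a little. The vector $Y_{k+1}$ is an observation of the signal $W_k/2\in\mathcal X$. An estimator $\hat\theta$ of maximum risk $r$ therefore satisfies

$$
E\|BW_k-2\hat\theta(Y_{k+1})\|_\infty\le2r.
$$

By Jensen's inequality conditional on $Y_{k+1}$, the same holds with $W_{k+1}$ in place of $W_k$. Adding the two bounds and letting $r\downarrow R$ yields

$$
E\|B(W_k-W_{k+1})\|_\infty\le4R. \tag{9}
$$

On the other hand, each round removes most of the energy $v_k:=E\|AW_k\|_2^2$. Apply (5) with $\mu=\mathcal N(0,I_m)$, followed by the data processing inequality:

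$$
v_{k+1}\le2\,\mathrm{KL}\big(P_{g,Y_k,Y_{k+1}}\,\|\,P_{g,Y_k}\otimes\mu\big)
=E\big\|\tfrac12AW_k\big\|_2^2=\frac{v_k}4 . \tag{10}
$$

We have $v_0\le\min\{m,\lambda\}$, by Jensen's inequality and (6). Hence $v_K\le1$ for $K:=\lceil\log_4\min\{m,\lambda\}\rceil$. As $\max\{1,a\}\le1+a^2/4$, inequality (7) gives

$$
E\|BW_K\|_\infty\le3.2\,R\,(1+v_K/4)\le4R.
$$

Summing (9) over $k<K$, we conclude that $E\|BW\|_\infty\le4(K+1)R$. Together with (1) and (3), this proves our main upper bound.

**Theorem 1.** *For every symmetric compact convex set $\mathcal X$ and all matrices $A$ and $B$,*

$$
R\le R_{\rm aff}\le\Phi\le\Big(8+2\log_2\min\{m,\,2\ln(2\nu)\}\Big)R .
$$

### B. General convex sets

Without symmetry, $W/2$ need not be a valid prior, because different values of $W$ may require different centers $c(W)$. We obtain a common center by averaging.

Let $k$ be the least integer with $k\ge256$ and $k^2\ln k\ge8\lambda$. For $\nu\ge16$ we have $k=O(\sqrt{\ln\nu/\ln\ln\nu})$. Let $Z_1:=W$, and let $Z_2,\dots,Z_k$ be independent copies of $W$, independent of $(g,J)$. Put

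$$
\bar c:=\frac1k\sum_{l=1}^kc(Z_l),\qquad
\delta_j:=\min_{l\ne j}\|B(Z_j-Z_l)\|_\infty .
$$

By convexity, all $k$ points $\bar c+Z_j/k$ belong to $\mathcal X$.

Call an index $j$ *isolated* if $\delta_j>4kR$ and $\|AZ_j\|_2^2\le2\lambda$. We claim that every realization has fewer than $\sqrt k$ isolated indices. Suppose that some realization has $q\ge\sqrt k$ of them. The corresponding points $\bar c+Z_j/k$ have images under $B$ at mutual distance at least some $\Delta>4R$. Their observation laws have divergence at most $\lambda/k^2\le(\ln k)/8$ from $\mathcal N(A\bar c,I_m)$. By Fano's inequality [7, Chapter 2], every test among them has average error probability at least

$$
1-\frac{(\ln k)/8+\ln2}{\ln q}\ge\frac12 .
$$

Every estimator then has maximum risk at least $\Delta/4>R$, which is a contradiction.

Next, if $j$ is a value of $J$ and $u=E[g\mid J=j]$, then

$$
e^{\|u\|_2^2/2}=Ee^{u^Tg}\ge P(J=j)\,e^{\|u\|_2^2}.
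$$

Consequently $P(\|AW\|_2^2>2\lambda)\le2\nu e^{-\lambda}=e^{-\lambda/2}$. Since the $Z_j$ are exchangeable, the claim implies

$$
P(\delta_1>4kR)\le k^{-1/2}+e^{-\lambda/2}.
$$

Moreover, $\delta_1\le\|BZ_1\|_\infty+\|BZ_2\|_\infty$, so (6) and (7) give $(E\delta_1^2)^{1/2}\le6.4R\sqrt{1+\lambda}$. By the Cauchy–Schwarz inequality,

$$
E\delta_1\le4kR+6.4R\sqrt{(1+\lambda)(k^{-1/2}+e^{-\lambda/2})}\le11kR. \tag{11}
$$

The last step uses $(1+\lambda)k^{-1/2}\le k^2$, $(1+\lambda)e^{-\lambda/2}\le2$ and $k\ge256$.

Let $T\in\{2,\dots,k\}$ be the first index attaining the minimum in $\delta_1$. Set $Y:=(Z_2,\dots,Z_k,T)$ and $W':=E[W\mid Y]\in\mathcal D$. Since $Z_T$ is a function of $Y$, the argument for (9) gives

$$
E\|B(W-W')\|_\infty\le2E\delta_1\le22kR.
$$

Also $AW'=E[g\mid Y]$, because $Y$ and $g$ are independent given $J$. In (5), take $\mu$ to be the product of the law of $(Z_2,\dots,Z_k)$ and the uniform law on $\{2,\dots,k\}$. This gives $E\|AW'\|_2^2\le2\ln k$, and then (7) gives

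$$
E\|BW'\|_\infty\le3.2R\sqrt{1+2\ln k}\le kR.
$$

Thus $E\|BW\|_\infty\le23kR$, and we have proved the following.

**Theorem 2.** *There is an absolute constant $C$ such that, for every compact convex set $\mathcal X$, every $A$, and every $B$ with $\nu\ge16$ rows,*

$$
R_{\rm aff}\le\Phi\le C\sqrt{\frac{\ln\nu}{\ln\ln\nu}}\;R .
$$

### C. Independent samples

We now consider distribution learning. Let $\mathcal P$ be a compact convex set of probability vectors on a finite alphabet, symmetric about $p_0$. We observe $n$ independent samples $\omega_1,\dots,\omega_n$ from $p\in\mathcal P$ and estimate $Bp$, the expectations of $\nu$ test functions. The risks $R$ and $R_{\rm aff}$ are defined as before. An affine estimator now has the form $H\hat p+c$, where $\hat p$ is the empirical distribution, so each of its coordinates is a sample average.

Put $\mathcal D:=\mathcal P-p_0$. Symmetry forces $|u|\le p_0$ entrywise for $u\in\mathcal D$, so we may discard the letters where $p_0$ vanishes. Define $\Phi$ as in (1), with $A=I$ and with $\xi:=\hat p-p_0$ sampled under $p_0$.

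The law of the noise now depends on $p$, and we first compare it with the law at $p_0$. Let $V_t$ be column $\omega_t$ of $H$ minus $Hp_0$, and let $\varepsilon_t$ be independent uniform signs. Then

$$
\begin{aligned}
E_p\Big\|\sum_t(V_t-E_pV_t)\Big\|_\infty
&\le2E_p\Big\|\sum_t\varepsilon_tV_t\Big\|_\infty\\
&\le4E_{p_0}\Big\|\sum_t\varepsilon_tV_t\Big\|_\infty
\le8E_{p_0}\Big\|\sum_tV_t\Big\|_\infty .
\end{aligned}
$$

The first and last steps are the usual symmetrization inequalities [8, Section 6.4]. For the middle step, generate each sample from $p_0$ by using a fair coin to choose between a draw from $p$ and a draw from $2p_0-p$. Averaging inside the norm over the signs of the draws of the second kind removes them. Averaging next over the coins produces the factor $1/2$. Adding the bias, we obtain $R_{\rm aff}\le9\Phi$.

Appendix A applies to this noise too, and gives (3) with $g=\varepsilon\xi$ for an independent uniform sign $\varepsilon$. The role of $\|Ax\|_2^2$ is played by

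$$
v(u):=n\sum_a\frac{u_a^2}{p_{0,a}}\le n,\qquad u\in\mathcal D .
$$

For $u\in\mathcal D$, the function $h=u/p_0$ takes values in $[-1,1]$ and has mean zero under $p_0$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get $E\exp(nh^Tg/2)\le\exp(v(u)/4)$. Suppose that $U:=E[g\mid Y]$ lies in $\mathcal D$. The Donsker–Varadhan inequality with $\varphi=n(U/p_0)^Tg/2-v(U)/4$ then replaces (5) by

$$
Ev(U)\le4\,\mathrm{KL}(P_{g,Y}\,\|\,P_g\otimes\mu). \tag{12}
$$

In addition, $\mathrm{KL}((p_0+tu)^{\otimes n}\|p_0^{\otimes n})\le t^2v(u)$ for $0\le t\le1$, since $\mathrm{KL}\le\chi^2$. For $t=1/\max\{1,\sqrt{v(u)}\}$, Pinsker's inequality bounds the total variation distance between these two laws by $1/\sqrt2$. Hence $R\ge\frac12(1-1/\sqrt2)\,t\|Bu\|_\infty$, and (7) is replaced by

$$
\|Bu\|_\infty\le7R\max\{1,\sqrt{v(u)}\}. \tag{13}
$$

Now run (8), taking $Y_{k+1}$ to be a fresh sample of size $n$ from $p_0+W_k/4$. The argument for (9), applied to $4(\hat\theta(Y_{k+1})-Bp_0)$, bounds the cost of each round by $8R$. The argument for (10), using (12) with $\mu=p_0^{\otimes n}$, gives $Ev(W_{k+1})\le Ev(W_k)/4$. Initially $Ev(W_0)\le\min\{n,2\lambda\}$. After $K=\lceil\log_4\min\{n,2\lambda\}\rceil$ rounds, (13) gives $E\|BW_K\|_\infty\le9R$. Therefore $\Phi\le(8K+9)R$, which yields the next theorem.

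**Theorem 3.** *For every symmetric compact convex class $\mathcal P$ on a finite alphabet, every $\nu$ test functions and every sample size $n\ge1$,*

$$
R_{\rm aff}\le9\Big(17+4\log_2\min\{n,\,4\ln(2\nu)\}\Big)R .
$$

*In particular, the factor is $O(\ln(2n))$ however large the alphabet and the family of test functions may be.*

*Remark 1.* In the Gaussian model, a suitable estimator can be found by convex programming. Given $\eta\in(0,1)$, draw $S\ge600(\nu m+\ln(2/\eta))$ independent noise vectors $\xi_s$, and minimize

$$
\max_i\beta_i(h_i)+\frac1S\sum_{s=1}^S\|H\xi_s\|_\infty .
$$

Evaluating this objective requires only linear optimization over $\mathcal X$. With probability at least $1-\eta$, the minimizer has risk at most $4R_{\rm aff}$.

To check this, normalize $H$ so that $E\|H\xi\|_\infty=1$. Then $\max_i\|h_i\|_2\le\sqrt{\pi/2}$, and by Gaussian concentration the sample average differs from $1$ by more than $1/8$ with probability at most $2e^{-S/(64\pi)}$. Take a union bound over a $1/8$-net of the unit sphere of the norm $H\mapsto E\|H\xi\|_\infty$, of size at most $17^{\nu m}$. It follows that the sample average lies between $5/7$ and $9/7$ times its mean for all $H$. The assertion now follows from (2).

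*Remark 2.* Theorem 1 has a consequence for any norm $\|\cdot\|$ on the target space $\mathbb R^k$. A $1/2$-net of the dual unit ball gives a matrix $F$ with at most $5^k$ rows and $\|z\|/2\le\|Fz\|_\infty\le\|z\|$. Estimate $FBx$ by an optimal affine rule $\hat\theta$, and output a minimizer $\hat z$ of $\|Fz-\hat\theta\|_\infty$. Then $\|\hat z-Bx\|\le4\|\hat\theta-FBx\|_\infty$, so $\hat z$ is minimax within $O(\ln(2k))$ on every symmetric convex set. This rule is a close relative of the polyhedral estimate of [9].

*Remark 3.* Several ingredients have precedents. Optimizing over both simplex weights and estimator coefficients, and eliminating one of the two as in Appendix A, is the device behind Elfving's theorem [10]; see also [11]. Representing Gaussian suprema through couplings goes back to Fernique [12]. Inequalities such as (5) are used to control selection bias in [13], and are combined with chaining in [14]. In (8), the chain is generated by the statistical experiment itself, which is why each link can be charged to the minimax risk.

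## IV. Examples

In this section we show that the dependence on $\nu$ in Theorems 1–3 cannot be improved. In both Gaussian examples, $A=I$.

### A. A product of Euclidean balls

The signal will have $L$ blocks, and each functional will be a sum of $L$ terms, one per block. An affine estimator pays a constant for every term. A nonlinear estimator can use the energy in later blocks to select a few terms worth estimating in earlier ones, and it pays only a constant in total.

*The construction.* Fix $L\ge2$, and let

$$
N_\ell:=1024^{\ell}L\quad(0\le\ell\le L),\qquad
m_{j,\ell}:=256^{\,j-1-\ell}N_j\quad(0\le\ell<j\le L).
$$

The signal set is

$$
\mathcal X:=\big\{(x_1,\dots,x_L):\ x_j\in\mathbb R^{m_{j,0}},\ \|x_j\|_2^2\le N_j\big\}.
$$

For $1\le\ell<j$ and $\sigma\in\{\pm1\}^{N_\ell}$, Appendix B provides matrices $U_{j,\ell}(\sigma)$ of size $m_{j,\ell-1}\times m_{j,\ell}$ such that

$$
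U_{j,\ell}(\sigma)^TU_{j,\ell}(\sigma)=I,\qquad
\|U_{j,\ell}(\sigma)^TU_{j,\ell}(\sigma')\|_2\le\tfrac12\quad(\sigma\ne\sigma'). \tag{14}
$$

A *word* of length $\ell$ is a sequence $s_{1:\ell}=(s_1,\dots,s_\ell)$ with $s_i\in\{\pm1\}^{N_i}$. There are $2^{N_1+\dots+N_\ell}\le e^{N_\ell}$ such words. For $\ell<j$, let

$$
Q_j(s_{1:\ell}):=U_{j,1}(s_1)\cdots U_{j,\ell}(s_\ell),
$$

where the empty product is the identity. This matrix has orthonormal columns. The rows of $B$ are indexed by the words $s$ of length $L$, and

$$
(Bx)_s:=\sum_{j=1}^Lf_j(s,x),\qquad
f_j(s,x):=\frac1{N_j}\,s_j^TQ_j(s_{1:j-1})^Tx_j .
$$

In particular, $\ln\nu\le N_L\le2^{11L}$.

*The affine risk.* Split a standard Gaussian vector $g$ into blocks $g_j$, and define recursively $S_j:=\operatorname{sign}(Q_j(S_{1:j-1})^Tg_j)$. The event $\{S=s\}$ imposes a separate condition on each of the independent blocks. Hence the $j$-th block of $W:=E[g\mid S]$ is

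$$
\sqrt{2/\pi}\;Q_j(S_{1:j-1})S_j .
$$

It follows that $W\in\mathcal X$ and $(BW)_S=\sqrt{2/\pi}\,L$. By (4),

$$
R_{\rm aff}\ge L/\sqrt{2\pi}. \tag{15}
$$

*A nonlinear estimator.* For a word $w$ of length $\ell<j$, define the energy

$$
e_j(w):=\|Q_j(w)^Tx_j\|_2^2/N_j .
$$

It is at most $1$, and it does not increase when $w$ is extended. By the Cauchy–Schwarz inequality and (14), respectively,

$$
f_j(s,x)^2\le e_j(s_{1:j-1}),\qquad
e_j(w\sigma)+e_j(w\sigma')\le\tfrac32e_j(w)\quad(\sigma\ne\sigma'). \tag{16}
$$

We split the observation by the standard device of adding and subtracting an independent standard Gaussian vector. This gives independent vectors $y'$ and $y''$, each with law $\mathcal N(x,2I)$. From the first, form

$$
\hat e_j(w):=\big(\|Q_j(w)^Ty'_j\|_2^2-2m_{j,\ell}\big)/N_j .
$$

For each word $w$ of length $\ell-1$ and each $j>\ell$, *mark* one extension $w\sigma$ that maximizes $\hat e_j(w\sigma)$. Every word then has at most $L$ marked extensions. We say that step $\ell$ of $s$ is marked if $s_{1:\ell}$ is marked.

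Let $k_j$ be the number of unmarked steps of $s$ among $1,\dots,j$. Let $q_j$ be the number of consecutive marked steps ending at $j$. The estimator is

$$
\hat\theta_s:=\sum_{j:\ q_j\ge k_j}f_j(s,y''). \tag{17}
$$

Since $k_j+q_j\ge1$, a retained term has $q_j\ge1$ and an omitted term has $k_j\ge1$. To analyze (17), fix $x\in\mathcal X$ and $u\ge1$. We will use the elementary bound $L^2e^{-uL}\le2e^{-u}$.

*The omitted terms.* For $w$ of length $\ell$,

$$
N_j\big(\hat e_j(w)-e_j(w)\big)=2\sqrt2\,\zeta^TQ_j(w)^Tx_j+2\big(\|\zeta\|_2^2-m_{j,\ell}\big),
$$

where $\zeta$ is standard Gaussian of dimension $m_{j,\ell}\ge N_j$. Recall that $P(|\chi_a^2-a|>2\sqrt{at}+2t)\le2e^{-t}$ [15, Lemma 1]. With the Gaussian tail bound, this shows that the right side has absolute value at most $8\sqrt{m_{j,\ell}t}+4t$, except with probability $4e^{-t}$.

Take $t=2uN_\ell$, and note that $\sqrt{m_{j,\ell}N_\ell}/N_j=2^{-(j-\ell)}/16$. A union bound shows that, except with probability $4L^2e^{-uL}\le8e^{-u}$,

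$$
|\hat e_j(w)-e_j(w)|\le u\,2^{-(j-\ell)} \tag{18}
$$

for all $1\le\ell<j\le L$ and all words $w$ of length $\ell$.

Assume (18), and suppose that step $\ell<j$ of $s$ is unmarked. Then $s_{1:\ell-1}$ has another extension $w^*$ with $\hat e_j(w^*)\ge\hat e_j(s_{1:\ell})$. Thus $e_j(s_{1:\ell})\le e_j(w^*)+2u\,2^{-(j-\ell)}$, and (16) gives

$$
e_j(s_{1:\ell})\le\tfrac34e_j(s_{1:\ell-1})+u\,2^{-(j-\ell)}. \tag{19}
$$

If $k_j\ge1$, let $i:=\lceil k_j/2\rceil$. At least $\lfloor k_j/2\rfloor$ of the first $j-i$ steps are unmarked. Using (19) at the unmarked ones and monotonicity at all other steps, we obtain

$$
f_j(s,x)^2\le e_j(s_{1:j-i})\le(3/4)^{\lfloor k_j/2\rfloor}+2u\,2^{-i}\le4u\,(3/4)^{k_j/2}.
$$

With $\rho:=(3/4)^{1/4}$, every omitted term therefore satisfies

$$
|f_j(s,x)|\le2u\rho^{k_j}. \tag{20}
$$

*The retained terms.* Condition on $y'$, which fixes the marks. The error $f_j(s,y''-x)$ has law $\mathcal N(0,2/N_j)$, and it depends on $s$ only through $s_{1:j}$. For $1\le q\le j$, the number of words of length $j$ whose last $q$ steps are marked is at most

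$$
e^{N_{j-q}}L^q\le e^{(q+1)N_{j-q}}.
$$

Let $t=2u(q+1)N_{j-q}$. Except with probability $2e^{-t}$, the error for one such word has absolute value at most

$$
\sqrt{4t/N_j}=\sqrt{8u(q+1)}\;32^{-q}\le u\rho^q .
$$

By a union bound, except with probability $2L^2e^{-uL}\le4e^{-u}$, all retained terms of all words $s$ satisfy

$$
|f_j(s,y''-x)|\le u\rho^{q_j}. \tag{21}
$$

*The total error.* For a fixed word $s$, the pairs $(k_j,q_j)$ are distinct. Indeed, $k_j$ identifies the last unmarked step up to $j$, taken to be $0$ if there is none, and $q_j$ is the distance from that step to $j$. Hence (20) and (21) imply

$$
\|\hat\theta-Bx\|_\infty\le2u\sum_{k,q\ge0}\rho^{\max\{k,q\}}=C_0u,\qquad
C_0:=\frac{2(1+\rho)}{(1-\rho)^2},
$$

except with probability $12e^{-u}$. Integrating over $u\ge1$ gives $R\le6C_0$, whatever the value of $L$.

Given a large $\nu$, take $L=\lfloor(\log_2\ln\nu)/11\rfloor$ and pad $B$ with zero rows. Comparing with (15), we arrive at the following result.

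**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $\nu$, some product of Euclidean balls $\mathcal X$ and some matrix $B$ with $\nu$ rows satisfy, with $A=I$,*

$$
R_{\rm aff}\ge c\,(\ln\ln\nu)\,R>0 .
$$

*Remark 4.* The dimension of this example is $2^{O(L)}$, so the term $\log_2m$ in Theorem 1 is also of the right order. The set is orthosymmetric and quadratically convex. Under squared Euclidean loss for $x$ itself, linear estimators on such sets are minimax within the factor $1.25$ [6].

### B. A set without symmetry

Let $a:=E\|\zeta\|_\infty=\Theta(\sqrt{\ln\nu})$, where $\zeta\sim\mathcal N(0,I_\nu)$, and consider

$$
\mathcal X:=\Big\{(w,\theta)\in\mathbb R^\nu\times\mathbb R^\nu:\ a|\theta_i|\le w_i\text{ for all }i,\ \sum_iw_i\le a^2\Big\},\qquad B(w,\theta):=\theta .
$$

Write $g=(g',g'')$, and let $J$ record the position $i$ and the sign $\sigma$ of the entry of $g''$ with the largest absolute value. By symmetry, $E[g\mid J]=(0,a\sigma\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th coordinate vector. This vector lies in $\mathcal D$, because $(a^2\mathbf e_i,\pm a\mathbf e_i)\in\mathcal X$. By (4), $R_{\rm aff}\ge a/2$.

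A nonlinear estimator can instead keep the $q:=\lceil a\rceil$ indices with the largest observed values of $w_i$. It estimates $\theta_i$ by its observation at these indices, and by zero elsewhere. The selection is independent of the noise on $\theta$, so the largest error on the kept indices has expectation at most $\sqrt{2\ln(2q)}$.

Some kept index $l$ has $w_l\le a^2/q\le a$. If $\xi'$ is the noise on $w$, every discarded index therefore satisfies

$$
|\theta_i|\le w_i/a\le1+2\|\xi'\|_\infty/a .
$$

The right side has expectation $3$. Thus $R\le3+\sqrt{2\ln(2q)}=O(\sqrt{\ln\ln\nu})$, which gives the counterpart of Theorem 2.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every sufficiently large $\nu$, some polytope $\mathcal X$ and some matrix $B$ with $\nu$ rows satisfy, with $A=I$,*

$$
R_{\rm aff}\ge c\sqrt{\frac{\ln\nu}{\ln\ln\nu}}\;R>0 .
$$

### C. A class of distributions

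Finally, fix $\mathcal X\subset\mathbb R^d$ and $B$ from Section IV-A, and let $n\to\infty$. On the alphabet $[d]\times\{\pm1\}$, consider the symmetric convex class

$$
p_x(i,\sigma):=\frac{1+\sigma x_i\sqrt{d/n}}{2d},\qquad x\in\mathcal X .
$$

Define $(Tp)_i:=\sqrt{nd}\,(p(i,1)-p(i,-1))$, so that $Tp_x=x$, and take the rows of $BT$ as test functions. By the central limit theorem, $y:=T\hat p$ converges in law to $\mathcal N(x,I)$ along every sequence of parameters tending to $x$.

In the Gaussian model, an estimator can be made bounded and continuous at an arbitrarily small cost. To do so, clip it and then approximate it in $L^2(\mathcal N(0,I))$, where the likelihood ratios have uniformly bounded norms over $\mathcal X$. Applying such an estimator to $y$, and using the compactness of $\mathcal X$, shows that the minimax risk from $n$ samples is at most $6C_0+o(1)$.

Any affine estimator can be written as $Hy+H'z+c$, where $z_i:=\hat p(i,1)+\hat p(i,-1)$. Let $r$ be its maximum risk. The law of $z$ does not depend on $x$, so comparing the biases at $x$ and $-x$ gives $\|(B-H)x\|_\infty\le r$ on $\mathcal X$. At $x=0$, the pairs $(y,z)$ and $(-y,z)$ have the same law, so $E_0\|Hy\|_\infty\le r$.

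Since $y$ has bounded second moments, the seminorms $H\mapsto E_0\|Hy\|_\infty$ converge pointwise to the norm $H\mapsto E\|Hg\|_\infty$. By convexity, they converge uniformly on its unit sphere. The proof of (4) then gives $\sqrt{2/\pi}\,L\le(2+o(1))r$, uniformly over affine estimators. This completes the comparison with Theorem 3.

**Theorem 6.** *For every sufficiently large $\nu$, there are a sample size, a symmetric convex class of distributions on a finite alphabet, and $\nu$ test functions for which $R_{\rm aff}/R=\Omega(\ln\ln\nu)$.*

## V. Conclusion

We have found, up to absolute constants, the worst-case price of affine estimation for $\nu$ functionals in Gaussian noise. It is $\ln\ln\nu$ on symmetric convex sets and $\sqrt{\ln\nu/\ln\ln\nu}$ on general convex sets. The convex program (1) therefore determines the minimax risk within these factors, and the order $\ln\ln\nu$ persists for symmetric classes of distributions.

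The constants in the examples have not been optimized. It would be of interest to find the exact order when the signal set is a single ellipsoid, and for classes of distributions without symmetry.

## Appendix A: Proof of Equation (3)

Let $\xi$ be any square-integrable random vector. We prove (3) with $g=\varepsilon\xi$, where $\varepsilon$ is an independent uniform sign. If $\xi$ is standard Gaussian, so is $g$.

We use Sion's minimax theorem [16] in the following form. Suppose that a real function is convex and continuous in one variable, ranging over a convex set, and concave and continuous in another, ranging over a compact convex set. Then the infimum over the first variable and the maximum over the second can be exchanged.

Let $\Pi$ be the set of measurable maps $\pi$ from $\mathbb R^m$ to the probability simplex on $[\nu]\times\{\pm1\}$. This set is convex and weakly compact in $L^2(P_\xi;\mathbb R^{2\nu})$, and

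$$
\Phi=\inf_H\max_{\pi\in\Pi}E\sum_{i,\sigma}\pi_{i,\sigma}(\xi)\big\{\sigma h_i^T\xi+\beta_i(h_i)\big\}.
$$

The expectation is convex and continuous in $H$, and linear and weakly continuous in $\pi$. Exchange the two operations, and fix a maximizing $\pi$. Given $\xi$, draw $(\iota,\sigma)$ from $\pi(\xi)$. Let $w_i:=P(\iota=i)$ and, when $w_i>0$, let $u_i:=E[\sigma\xi\mid\iota=i]$. The infimum separates over the rows of $H$, so

$$
\begin{aligned}
\Phi&=\sum_{i:\,w_i>0}w_i\inf_h\max_{x\in\mathcal D}\big\{b_i^Tx+h^T(u_i-Ax)\big\}\\
&=\sum_{i:\,w_i>0}w_i\max\{b_i^Tx:\ x\in\mathcal D,\ Ax=u_i\}.
\end{aligned}
$$

The second line uses the minimax theorem again, with $\max\emptyset=-\infty$. Since $\Phi\ge0$, each of these maximization problems is feasible. Let $x_i$ be a solution.

Take $\varepsilon$ independent of $(\xi,\iota,\sigma)$, and set

$$
J:=(\iota,\varepsilon\sigma),\qquad W:=\varepsilon\sigma x_\iota\in\mathcal D .
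$$

The sign $\varepsilon\sigma$ is independent of $(\iota,\sigma\xi)$, and $g=(\varepsilon\sigma)(\sigma\xi)$. Hence $E[g\mid J]=\varepsilon\sigma u_\iota=AW$. Finally, $E\|BW\|_\infty\ge E[b_\iota^Tx_\iota]=\Phi$. ∎

## Appendix B: Proof of Equation (14)

Write $a=m_{j,\ell}\ge N_\ell$. Choose $2^{N_\ell}\le2^a$ matrices of size $256a\times a$ with orthonormal columns, independently and uniformly. Let $\mathcal M$ be a $1/4$-net of the unit sphere of $\mathbb R^a$ with at most $9^a$ points. For any two of the matrices [8, Section 4.4],

$$
\|U^TU'\|_2\le2\max_{z,z'\in\mathcal M}(Uz)^TU'z' .
$$

The vectors $Uz$ and $U'z'$ are independent and uniform on the unit sphere of $\mathbb R^{256a}$. A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $t\in(0,1)$ with probability at most $e^{-kt^2/2}$ [17, Lemma 2.2]. Each inner product above therefore exceeds $1/4$ with probability at most $e^{-8a}$. The probability that (14) fails for some pair is at most $4^a\,81^a\,e^{-8a}<1$, so the required matrices exist. ∎
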